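\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[left=30mm, top=20mm, right=20mm, bottom=20mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lz}{\mathsf{z}}
\newcommand{\lf}{\mathsf{f}}
\newcommand{\lgg}{\mathsf{g}}

\begin{document}

\title{Fixed switching orders for step $2$ free Carnot groups\\ with positive controls: a sharp cubic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the free Carnot group of rank $r$ and step $2$ with positive controls.
We ask how many switchings are needed to sweep the attainable set when the order of the switchings is fixed in advance
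and only the switching times depend on the target.
The answer is $(1+o(1))r^3$ as $r\to\infty$, although the dimension of the group is quadratic in $r$.
If one may choose among $m$ fixed orders, where $m\geqslant 2$ and $\log m=o(r)$, then the answer is $(\frac12+o(1))r^3$.
In both cases periodic orders are asymptotically optimal, and the same asymptotics hold for sweeping the boundary.
The main tool is a rigidity theorem: any word in $k$ letters that uses each letter at most $k$ times
is a subsequence of the switching order of every bang-bang trajectory to a certain boundary point in rank at most $7k$.
\end{abstract}

\section{\label{sec-intro}Introduction}

Let $G=\R^r\times\R^{\frac{r(r-1)}{2}}$ be \emph{the free Carnot group of rank $r$ and step $2$}, and let
$X_1,\dots,X_r$ be the generators of its Lie algebra.
In the standard coordinates the left-invariant system $\dot g=\sum u_iX_i(g)$ has the form
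\begin{equation}
\label{eq-system}
\dot x_i=u_i,\qquad \dot y_{ij}=x_iu_j-x_ju_i,\quad i<j.
\end{equation}
We assume that $u_1,\dots,u_r\geqslant 0$ and write $\A$ for the set attainable from the identity.
By the dilations $(x_i,y_{ij})\mapsto(c_ix_i,c_ic_jy_{ij})$, the study of $\A$ reduces to its section $x=(1,\dots,1)$.
We denote this section, taken in the coordinates $p_{ij}=\frac12(1+y_{ij})$, by $\B$.

H.~Abels and \`E.\,B.~Vinberg~\cite{abels-vinberg} interpreted the numbers $p_{ij}$ as probabilities $P(\xi_i<\xi_j)$
for independent random variables and found $\B$ for $r=3$.
A.\,V.~Podobryaev~\cite{podobryaev} obtained this set by methods of optimal control, together with a parametrization of its boundary.
In rank $3$ four switchings suffice on the boundary, and the curved faces are swept by controls that follow one of the two
periodic orders $123123\dots$ and $321321\dots$. He conjectured that the method would be of use in higher ranks.

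In this paper we determine the length of a parametrization by a few switching orders in high rank.
A switching order is a word $W=i_1\dots i_N$ in the alphabet $[r]=\{1,\dots,r\}$. It sweeps the set
\begin{equation*}
\A(W)=\{e^{t_1X_{i_1}}\cdots e^{t_NX_{i_N}} \mid t_1,\dots,t_N\geqslant 0\}.
\end{equation*}
Denote by $N_m(r)$ the least $N$ such that $\A=\A(W_1)\cup\dots\cup\A(W_m)$ for some words of length at most $N$.
We prove that, as $r\to\infty$,
\begin{equation*}
N_1(r)\sim r^3,\qquad\qquad N_m(r)\sim \tfrac12 r^3\quad\text{if } m\geqslant 2 \text{ and } \log m=o(r).
\end{equation*}
The first value is attained by the periodic order $12\dots r\,12\dots r\dots$, and the second one by this order and its reverse.
So, the two orders that appear in rank $3$ suffice in every rank, and even subexponentially many orders are asymptotically no better.
But about $r^2/2$ periods are required. We also show that a covering by words of length $r^2$ exists and needs
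$\exp(\Theta(r^2\log r))$ words.

Two comparisons might suggest a quadratic answer.
If negative times are allowed, then one word of length $2r^2-r$ sweeps $G$: take the generators and one commutator for each pair of them.
Next, G.~Lusztig's totally nonnegative unipotent semigroup~\cite{lusztig} is swept, with nonnegative times,
by one word whose length equals the dimension.
The lower bounds for $N_m(r)$ that we can extract from earlier work are quadratic as well.
The dimension gives $N_m(r)\geqslant r(r+1)/2$.
A single word that sweeps $\A$ must contain all permutations of $[r]$ as subsequences, and
the shortest such words have length $(1+o(1))r^2$ by a theorem of D.\,J.~Kleitman and D.\,J.~Kwiatkowski~\cite{kleitman-kwiatkowski}.

Our approach is to build points that can be reached only by switching in a prescribed order.
We say that a point $g\in\A$ \emph{forces} a word $\omega$ if $\omega$ is a subsequence of every $W$ with $g\in\A(W)$.
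First we force any word in $k$ letters, each used at most $k$ times, with the help of $6k$ additional letters.
This already gives the exponent $3$.
For the sharp constants we use such a rigid word, on a small part of the alphabet, as a frame.
It holds in place about $r^2$ occurrences of the other letters and leaves enough freedom to avoid a given word $W$.

Section~\ref{sec-words} contains notation and the upper bounds. The rigidity theorem is proved in Section~\ref{sec-rigid}.
Section~\ref{sec-chains} deals with a variant of the problem on words containing all permutations.
In Section~\ref{sec-long} we construct long forced words, and in Section~\ref{sec-random} we show that short words cannot contain all of them.
The main theorem is stated and assembled in Section~\ref{sec-conclusion}.

\section{\label{sec-words}Bang-bang trajectories and words}

By a bang-bang trajectory we mean a finite concatenation of arcs of the fields $X_i$.
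We encode it by \emph{a weighted word}, i.e., a sequence of \emph{entries} $(i_1,t_1),\dots,(i_N,t_N)$ with letters $i_l$ and weights $t_l>0$.
By~\eqref{eq-system} its endpoint has the coordinates
\begin{equation*}
x_i=\sum_{l\,|\,i_l=i}t_l,\qquad y_{ij}=p_{ij}-p_{ji},\qquad\text{where}\quad
p_{ij}=\sum_{l<l'\,|\,i_l=i,\ i_{l'}=j}t_lt_{l'},
\end{equation*}
and $p_{ij}+p_{ji}=x_ix_j$ for $i\neq j$. \emph{Merging} two neighboring entries with the same letter does not change the endpoint.
Deleting all entries of a letter does not change the coordinates that involve only the other letters.

A weighted word is \emph{normalized} if $x_i=1$ for all its letters.
Then we let $\xi_i$ be the position of an entry of the letter $i$, chosen at random according to the weights, and we let
$F_i(l)$ be the total weight of $i$ before the position $l$. For distinct letters $i,i',j$ we have
\begin{equation}
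\label{eq-gauge}
p_{ij}-p_{i'j}=\E\,(F_i-F_{i'})(\xi_j).
\end{equation}
All coordinates on $\B$ lie in $[0,1]$. Hence, a normalized word with some $p_{ij}=1$ ends on $\partial\A$.

The next statement is a routine use of Carath\'eodory's theorem.
For related bounds in step $2$ see M.~Stoll~\cite{stoll} and, in the case of integer times, M.~Lohrey and A.~Thumm~\cite{lohrey-thumm}.

\begin{proposition}
\label{prop-caratheodory}
Every point of $\A$ is the endpoint of a weighted word in which each letter occurs at most $r$ times.
The sets $\A(W)$ and $\A$ are closed, and $\B$ is compact.
\end{proposition}

\begin{proof}
A control defines the measures $\mu_i=u_i\,dt$. The endpoint is determined by their masses $x_i$ and by the numbers
$p_{ji}=\int\mu_j((-\infty,t))\,d\mu_i(t)$.
We replace the nonzero measures by finitely supported ones in turn.
When we come to $\mu_i$, it is concentrated on the complement $S$ of the finite set of atoms created so far.
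The mean of a bounded random vector lies in the convex hull of its values. So, the vector $(p_{ji}/x_i)_{j\neq i}\in\R^{r-1}$
is a convex combination of at most $r$ vectors $(\mu_j((-\infty,t)))_{j\neq i}$ with $t\in S$.
Replace $\mu_i$ by the corresponding measure of mass $x_i$.
This preserves $p_{ji}$. It also preserves $p_{ij}=x_ix_j-p_{ji}$, since no common atoms appear.
At the end the atoms, read from left to right, form the required word.

The endpoint map of a word $W$ is proper on the closed orthant, because $\sum t_l=\sum x_i$.
Thus, $\A(W)$ is closed, and $\A$ is a finite union of such sets.
\end{proof}

\begin{proposition}
\label{prop-upper}
We have $N_1(r)\leqslant r^3$ and $N_2(r)\leqslant (r^3+1)/2$.
If $h\in[r]$ and $m\geqslant h^{r^2}$, then $N_m(r)\leqslant r^2\lceil r/h\rceil$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop-caratheodory} it is enough to contain, as a subsequence, every word $i_1\dots i_N$ with $N\leqslant r^2$
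and without equal neighbors. The word $(12\dots r)^{r^2}$ does this.

Now embed such a word greedily in the periodic words $12\dots r\,12\dots$ and $r\dots21\,r\dots$.
The two positions of $i_1$ add up to $r+1$, and the two distances from $i_l$ to $i_{l+1}$ add up to $r$.
So, the two final positions add up to $rN+1\leqslant r^3+1$.

Finally, split $[r]$ into $h$ lists of at most $\lceil r/h\rceil$ letters and take all concatenations of $r^2$ lists.
\end{proof}

\section{\label{sec-rigid}Rigid trajectories}

According to Proposition~\ref{prop-caratheodory}, a word forced in rank $r$ has at most $r$ letters and uses each of them at most $r$ times.
We show that, up to a constant factor in the rank, there are no other restrictions.

\begin{theorem}
\label{th-rigid}
Let $w$ be a normalized weighted word with at most $k$ letters, each of which occurs at most $k$ times.
One can insert in $w$ entries of at most $6k$ new letters and obtain a normalized word $\widehat w$ without equal neighboring letters such that
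every weighted word with the same endpoint turns into $\widehat w$ after merging.
This endpoint has a coordinate $p_{ij}=1$.
\end{theorem}

\begin{proof}
We may assume that $k\geqslant2$.
Cut $w$ into $k$ consecutive, possibly empty, \emph{rows} of at most $k$ entries.
Regard each entry as an edge that joins its row to its letter. This is a bipartite multigraph with degrees at most $k$.
By K\"onig's edge coloring theorem we can color the entries with $k$ colors so that two entries with the same row or the same letter have different colors.

Take new letters $\la_c,\lb_c,\lb'_c,\la'_c$ for $c\in[k]$ and $\lz_\rho,\lz'_\rho$ for $\rho\in[k-1]$.
Replace an entry $e$ of row $\rho$ and color $c$ by the block
\begin{equation*}
(\la_c,\theta_\rho)\ (\lb_c,1/k)\ e\ (\lb'_c,1/k)\ (\la'_c,\theta_\rho),\qquad \theta_\rho=\frac{2^{\rho-1}}{2^k-1}.
\end{equation*}
For each color missing from row $\rho$, append to this row the same block without $e$.
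Put $(\lz_\rho,1)(\lz'_\rho,1)$ between the rows $\rho$ and $\rho+1$. The result is $\widehat w$.
Let $v$ be a weighted word with the same endpoint. Below $F_i$ and $\xi_i$ refer to $v$.

\emph{Step 1: the rows.}
Since $p_{\lz_\rho\lz'_\rho}=1$, all entries $\lz_\rho$ of $v$ precede all entries $\lz'_\rho$.
So, the function $F_{\lz_\rho}-F_{\lz'_\rho}$ is nonnegative, and it is positive between the first $\lz_\rho$ and the last $\lz'_\rho$.
For any other letter $j$ we have $p_{\lz_\rho j}=p_{\lz'_\rho j}$, and by~\eqref{eq-gauge} the letter $j$ does not occur in this interval.
These intervals come in the right order, because $p_{\lz_\rho\lz_{\rho+1}}=1$. They cut $v$ into $k$ rows.
The numbers $p_{j\lz_\rho}$ show that each letter has the same total weight in each row of $v$ as in that row of $\widehat w$.

\emph{Step 2: the blocks.}
For two letters $i,j$ that occur in the rows, the contribution to $p_{ij}$ of the pairs of entries from different rows is now the same for $v$ and $\widehat w$.
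Therefore, the same is true for the total contribution of the pairs from a common row.
If $(i,j)$ is one of $(\la_c,\lb_c)$, $(\lb_c,\lb'_c)$, $(\lb'_c,\la'_c)$, then for $\widehat w$ this contribution is as large as the row weights permit.
Hence, in each row of $v$ all $\la_c$ precede all $\lb_c$, these precede all $\lb'_c$, and these precede all $\la'_c$.

Call the interval from the first $\la_c$ to the last $\la'_c$ of a row \emph{a span} of color $c$.
The function $F_{\la_c}-F_{\la'_c}$ is positive inside these spans and vanishes outside them.
By~\eqref{eq-gauge} they contain no new letters of other colors. Thus, all spans are disjoint.
For $c\neq d$ the pairs from row $\rho$ contribute $\theta_\rho^2$ to $p_{\la_c\la_d}$ if the span of color $c$ precedes the span of color $d$,
and they contribute $0$ otherwise.
The numbers $\theta_\rho^2$ have distinct subset sums. So, in every row the spans of $v$ are ordered as the blocks of $\widehat w$.

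\emph{Step 3: the old letters.}
Let \emph{the window} $(\rho,c)$ be the part of $v$ between the last $\lb_c$ and the first $\lb'_c$ of row $\rho$.
Fix a letter $j$ of $w$. At its entries the function $k\sum_c(F_{\lb_c}-F_{\lb'_c})$ is at most $1$, with equality exactly in the windows.
By~\eqref{eq-gauge} its mean is $1$, as for $\widehat w$. So, $\xi_j$ lies in a random window $(R,C)$.
The distribution of $R$ and the numbers
\begin{equation*}
P(C=c)=k(p_{\lb_cj}-p_{\lb'_cj}),\qquad \E\,(\theta_R\mathbf 1_{C=c})=p_{\la_cj}-p_{\la'_cj}
\end{equation*}
are the same for $v$ and $\widehat w$.
The letter $j$ has at most one entry of color $c$ in $w$. Let $\rho(c)$ be its row, or any row if there is no such entry.
Expanding the square, we see that $\E\,(\theta_R-\theta_{\rho(C)})^2$ is the same for $v$ and $\widehat w$. For $\widehat w$ it is zero.
Hence, $R=\rho(C)$, and $j$ has the same weight in every window of $v$ as in that window of $\widehat w$.
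A window of $\widehat w$ contains at most one entry, so $v$ merges to $\widehat w$.
\end{proof}

\begin{proposition}
\label{prop-count}
Let $r\geqslant7$ and $k=\lfloor r/7\rfloor$. If $m$ words of length at most $N$ together sweep $\partial\A$, then
$N\geqslant e^{-2}k^3m^{-1/k^2}$.
\end{proposition}

\begin{proof}
Take a concatenation of $k$ permutations of $[k]$ and give all its entries the weight $1/k$.
Apply Theorem~\ref{th-rigid} and append each unused letter of $[r]$ with weight $1$.
We get a point of $\partial\A$ that forces this concatenation.
There are $(k!)^k\geqslant(k/e)^{k^2}$ concatenations, while one word of length at most $N$ has at most
$\binom{N}{k^2}\leqslant(eN/k^2)^{k^2}$ subsequences of length $k^2$.
\end{proof}

\section{\label{sec-chains}Chains in tournaments}

Theorem~\ref{th-rigid} spends several new entries on each old one, which is too much for a sharp bound.
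We are going to spend them on many old entries at once, and to fix the order of these entries by maximizing a sum of coordinates $p_{ij}$.
This makes us choose once and for all which letter of a pair comes first.
In this section we show that the restriction is almost harmless.

\emph{A chain} in a tournament is a word $a_1\dots a_d$ of distinct vertices such that $a_l\to a_{l'}$ for all $l<l'$.

\begin{proposition}
\label{prop-chain}
For all large $s$ there is a tournament on $[s]$ with the following property.
If $d\geqslant1$, $Z\subset[s]$, $|Z|\geqslant 8^d\sqrt s$, and each letter of $Z$ occurs fewer than $d$ times in a word $V$,
then some chain of at most $d$ letters of $Z$ is not a subsequence of $V$.
\end{proposition}

\begin{proof}
Choose a tournament in which, for any disjoint sets $X,Y$ of a common size $y\geqslant\sqrt s$, at least $y^2/3$ arcs go from $X$ to $Y$.
By Hoeffding's inequality a random tournament fails with probability at most $\sum_{y\geqslant\sqrt s}s^{2y}e^{-y^2/18}<1$.

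We use induction on $d$. If a letter of $Z$ is absent from $V$, we take this letter alone. This covers $d=1$.
Otherwise, order $Z$ by first occurrences in $V$. Let $Y$ and $X$ be the first and the last $\lfloor|Z|/2\rfloor$ letters.
Some $a\in X$ has at least $|Y|/3\geqslant|Z|/8$ out-neighbors in $Y$.
Each of them occurs fewer than $d-1$ times in the part of $V$ after the first $a$.
Apply the induction hypothesis to them and to this part, and put $a$ in front of the resulting chain.
\end{proof}

From now on $0<\delta<1/20$ is fixed, $s$ is an integer that is large enough in terms of $\delta$ (in particular, $\delta s\geqslant2$),
and $[s]$ carries the tournament of Proposition~\ref{prop-chain}.
An ordering of a subset of $[s]$ is \emph{admissible} if it is a concatenation of at most $\delta s$ chains. Put
\begin{equation*}
M(u)=(1-\delta)u(u-\delta s).
\end{equation*}
Without the admissibility requirement the next statement follows from the theorem of Kleitman and Kwiatkowski~\cite{kleitman-kwiatkowski}.
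Induction by deleting a prefix and some letters is the usual method for that problem, see also the survey~\cite{engen-vatter}.

\begin{proposition}
\label{prop-ordering}
Every set $R\subset[s]$ has an admissible ordering.
If $V$ is a word in the alphabet $R$ and $|V|<M(|R|)$, then some admissible ordering of $R$ is not a subsequence of $V$.
\end{proposition}

\begin{proof}
Let $q=\lceil4/\delta^2\rceil$ and $L=qs$.
Any $2^q$ vertices of a tournament contain a chain of length $q$. So, any subset of $[s]$ splits into at most $s/q+2^q$ chains.
We will find a word of distinct letters of $R$ that is not a subsequence of $V$ and consists of at most $1+|V|/L\leqslant1+s/q$ chains.
Appending the remaining letters then proves the proposition, since $1+2s/q+2^q\leqslant\delta s$.

We use induction on $u=|R|$. The inequality $|V|<M(u)$ implies $u>\delta s$. Put
\begin{equation*}
\ell=|V|/u<(1-\delta)(u-\delta s),\qquad \vartheta=\ell+(1-\delta)u.
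\end{equation*}
Suppose that we remove $d<u$ letters from $R$ and shorten $V$ by at least $d\vartheta$.
Then the new length is at most $(u-d)\ell-(1-\delta)du<M(u-d)$, so the induction hypothesis applies.
In particular, a letter that occurs at least $\vartheta$ times can simply be deleted. Assume that there is no such letter.

If $|V|\leqslant L$, then at least $u/2>\delta s/2$ letters occur at most $2L/u<2q/\delta$ times.
As $s$ is large, Proposition~\ref{prop-chain} gives a single chain that is not a subsequence of $V$.

Otherwise, write $V=V_0V_1$ with $|V_0|=L$. Let the letter $a$ occur $c_a$ times in $V_0$ and $n_a$ times in $V_1$. Put
\begin{equation*}
\gamma_a=\frac{L}{c_a+1}+n_a-\vartheta<\frac{L}{c_a+1}\leqslant L.
\end{equation*}
By convexity the mean of $\gamma_a$ over $R$ is at least
\begin{equation*}
\frac{uL}{L+u}+\ell-\frac Lu-\vartheta\ \geqslant\ \delta u-\frac{u^2}{L}-\frac Lu\ \geqslant\ \delta^2s-\frac sq-\frac q\delta\ \geqslant\ \frac{\delta^2s}{2}.
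\end{equation*}
So, the proportion of the letters with $\gamma_a\geqslant\delta^2s/4$ is at least $\delta^2s/(4L)\geqslant q^{-2}$.
For these letters $c_a+1\leqslant q^2$. Hence, at least $\delta s/q^4$ of them have a common value $c_a+1=d\leqslant q^2$.
As $s$ is large, Proposition~\ref{prop-chain} gives a chain of $d'\leqslant d$ such letters that is not a subsequence of $V_0$.
Delete $V_0$ and all occurrences of these $d'$ letters. The length drops by
\begin{equation*}
L+\sum n_a\geqslant\sum\Bigl(\frac Ld+n_a\Bigr)\geqslant d'\vartheta,
\end{equation*}
where the sums are over the chain, and $d'\leqslant q^2<u$.
The induction hypothesis gives a concatenation of at most $|V|/L$ chains in the remaining letters that is not a subsequence of $V_1$.
It remains to put our chain in front of it.
\end{proof}

\section{\label{sec-long}Long forced words}

Let $b$ be an integer that is large in terms of $\delta$ and $s$, and let $n=s^2b$.
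\emph{A group} is a pair $I=(P,\kappa)\in[s]\times\Z_b$, and $P$ is its \emph{level}.
The group $I$ has the $s$ letters $(I,a)$, $a\in[s]$. We call these $n$ letters \emph{main} and call $a$ \emph{the index} of a letter.
For $\sigma=2,\dots,2s$ put
\begin{equation*}
S_\sigma=\{a\in[s]\mid\sigma-a\in[s]\},\qquad\text{so that}\quad\sum_\sigma|S_\sigma|=s^2.
\end{equation*}
We arrange the main letters according to the following scheme.
\begin{itemize}
\item If the level of $I$ is lower than the level of $J$, then \emph{the meeting} $(I,J,\sigma)$ consists of two \emph{slots}:
the set $\{J\}\times S_\sigma$ followed by the set $\{I\}\times S_\sigma$.
\item For $P<P'$ and $d\in\Z_b$, \emph{the batch} $(P,P',d,\sigma)$ is the sequence of the $b$ meetings
$((P,\kappa),(P',\kappa+d),\sigma)$, $\kappa\in\Z_b$. Its $2b$ slots are pairwise disjoint.
\item For $P=1,\dots,s$ in turn, we write one \emph{home} for each group of level $P$, that is, a list of its $s$ letters,
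and then all batches $(P,P',d,\sigma)$ in some fixed order.
\end{itemize}
Every meeting $(I,J,\sigma)$ occurs exactly once, after the home of $I$ and before the home of $J$.
There are at most $s^3b$ batches.

\emph{An admissible word} is obtained by choosing an admissible ordering of the indices in each slot, independently of the other slots, and omitting the homes.
Its length is
\begin{equation}
\label{eq-length}
\binom s2b^2\cdot2s^2=(1-1/s)n^2.
\end{equation}

\begin{proposition}
\label{prop-forced}
If $r\geqslant(1+30\sqrt\delta)n$, then every admissible word $\omega$, with the main letters identified with any $n$ letters of $[r]$,
is forced by a point of $\partial\A$.
\end{proposition}

\begin{proof}
Split each slot of $\omega$ into at most $\delta s$ chains. We call these chains and the homes \emph{cells}.
Each cell belongs to one group. The number of cells is
\begin{equation*}
K\leqslant s^3b\cdot2b\cdot\delta s+sb\leqslant3\delta n^2.
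\end{equation*}
Number the homes and the meetings together, from left to right, by consecutive integers.
Let $\tau(C)$ be the number of the home or of the meeting that contains the cell $C$, and let $h_I$ be the number of the home of $I$.

\emph{Step 1: the weights.}
Put $D=2s^2$ and fix $0<\varepsilon<K^{-4}$.
If a letter $i=(I,a)$ belongs to a cell $C$ of a meeting with parameter $\sigma$, we give it there the weight
\begin{equation}
\label{eq-weights}
w_i(C)=\varepsilon^{D|\tau(C)-h_I|+(\sigma-2a)^2}.
\end{equation}
These weights add up to at most $K\varepsilon<1$, and the rest of the unit weight of $i$ goes to its home.
If $i$ does not belong to $C$, we put $w_i(C)=0$.

\emph{Step 2: the frame.}
\emph{The type} of a cell $C$ of a group $I$, other than the home, consists of the sign of $\tau(C)-h_I$, the parameter $\sigma$,
and the set of indices in $C$. There are at most $4s2^s$ types.
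Let $k=\lceil4\sqrt\delta\,n\rceil$.
Divide the cells of each group into as few parts $\Gamma$ of at most $k$ cells as possible.
In the same way divide the cells of each type into parts $\Pi$.
For large $b$ the total number of parts is at most
\begin{equation*}
2K/k+sb+4s2^s\leqslant\tfrac32\sqrt\delta\,n+\delta n+4s2^s\leqslant k/2.
\end{equation*}
Introduce \emph{brackets}, i.e., new letters $\lgg_\Gamma,\lgg'_\Gamma$ and $\lf_\Pi,\lf'_\Pi$.
Surround the main entries of a cell $C\in\Gamma\cap\Pi$ as follows:
\begin{equation*}
(\lf_\Pi,\lambda_C)\ (\lgg_\Gamma,1/|\Gamma|)\ \dots\ (\lgg'_\Gamma,1/|\Gamma|)\ (\lf'_\Pi,\lambda_C).
\end{equation*}
For a home we omit the outer pair. The numbers $\lambda_C$, $C\in\Pi$, have sum $1$ and are proportional to
$\varepsilon^{\mp D\tau(C)}$, where $\pm$ is the sign in the type. By~\eqref{eq-weights}, for a letter $i$ of a group $I$,
\begin{equation}
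\label{eq-equal}
\lambda_Cw_i(C)\ \text{ is the same for all cells $C\in\Pi$ of the group $I$.}
\end{equation}
This includes the case when the index of $i$ is not in the type and all these products vanish.

The brackets alone form a normalized word $w$ with at most $k$ letters, each used at most $k$ times.
Take the word $\widehat w$ of Theorem~\ref{th-rigid} and call its letters \emph{auxiliary}.
There are at most $7k\leqslant30\sqrt\delta\,n$ of them.
Insert in $\widehat w$ the main entries of each cell right after the entry $\lgg_\Gamma$ of this cell. Denote the result by $v^0$.
We may assume that $v^0$ uses all $r$ letters, since unused letters can be appended with weight $1$ at the end of the proof.

\emph{Step 3: the point.}
Let $\mathcal K$ be the set of points of $\B$ that have the same coordinate $p_{ij}$ as $v^0$ in each of the following cases:
both letters are auxiliary; one is main and the other is a bracket; both are main and their groups are different.
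This set is nonempty and compact. Let $p^*\in\mathcal K$ maximize
\begin{equation*}
\Phi=\sum_I\ \sum_{a\to a'}p_{(I,a)(I,a')}.
\end{equation*}
One of the coordinates for a pair of auxiliary letters is $1$, so $p^*$ gives a point of $\partial\A$.
Let $v$ be any weighted word with this endpoint. We must show that $v$ contains $\omega$.

\emph{Step 4: upper bounds for the weights.}
By Theorem~\ref{th-rigid}, deleting the main letters from $v$ and merging gives $\widehat w$.
So, each entry of $\widehat w$ is divided into pieces in $v$, and the order of the entries is kept.
Let \emph{the window} of a cell be the part of $v$ between the last piece of its entry $\lgg_\Gamma$ and the first piece of its entry $\lgg'_\Gamma$.
A window contains no brackets.

Fix a letter $i$ of a group $I$. Consider the sum of the functions $|\Gamma|(F_{\lgg_\Gamma}-F_{\lgg'_\Gamma})$ over the parts $\Gamma$ of this group.
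At main entries it is at most $1$, with equality exactly in the windows of the cells of $I$.
By~\eqref{eq-gauge} its mean at $\xi_i$ is $1$, as for $v^0$. Hence, $i$ occurs only in these windows.
Let $v_i(C)$ be its weight in the window of $C$. Applying~\eqref{eq-gauge} to $\lf_\Pi,\lf'_\Pi$, we get
\begin{equation*}
\sum_{C\in\Pi}\lambda_Cv_i(C)=\sum_{C\in\Pi}\lambda_Cw_i(C).
\end{equation*}
Together with~\eqref{eq-equal} this gives
\begin{equation}
\label{eq-bound}
v_i(C)\leqslant Kw_i(C)\quad\text{for every cell $C$ other than a home.}
\end{equation}
In particular, a window contains no main letters other than those of its cell. Also
$v_i(C)\leqslant K\varepsilon^{D|\tau(C)-h_I|}$ for every cell of $I$, including the home.

\emph{Step 5: no letter is missing.}
The letters of a meeting $(I,J,\sigma_0)$ split into pairs $i=(I,a)$, $j=(J,a')$ with $a+a'=\sigma_0$.
Fix such a pair, and let $C_i,C_j$ be the cells of this meeting that contain $i,j$. Put
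\begin{equation*}
E=D(h_J-h_I)+2(a-a')^2.
\end{equation*}
The cell $C_j$ precedes $C_i$, and $p_{ji}$ is the same for $v$ and $v^0$. Therefore,
\begin{equation}
\label{eq-meeting}
\sum v_j(C)v_i(C')=p_{ji}\geqslant w_j(C_j)w_i(C_i)=\varepsilon^E,
\end{equation}
where the sum is over the cells $C$ of $J$ and $C'$ of $I$ such that $C$ precedes $C'$. For such cells
\begin{equation*}
|\tau(C)-h_J|+|\tau(C')-h_I|\geqslant h_J-h_I+\tau(C')-\tau(C).
\end{equation*}
Since $D>2(a-a')^2$, a term with $\tau(C)<\tau(C')$ is at most $K^2\varepsilon^{E+1}$.
If $\tau(C)=\tau(C')$, then both cells lie in one meeting $(I,J,\sigma)$. We have
\begin{equation*}
(\sigma-2a)^2+(\sigma-2a')^2=2(a-a')^2+2(\sigma-\sigma_0)^2.
\end{equation*}
So, by~\eqref{eq-weights} and~\eqref{eq-bound}, a term with $\sigma\neq\sigma_0$ is also at most $K^2\varepsilon^{E+1}$.
For $\sigma=\sigma_0$ only the term $v_j(C_j)v_i(C_i)$ can be nonzero.
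All other terms of~\eqref{eq-meeting} add up to at most $K^4\varepsilon^{E+1}<\varepsilon^E$, so this term is positive.
Thus, the window of every chain contains all letters of the chain.

\emph{Step 6: the order.}
Suppose that two main entries in the window of a chain stand in the order opposite to that of the chain.
Permute the main entries of this window among their positions so that they follow the chain.
The endpoint stays in $\mathcal K$, because the auxiliary entries do not move and the window contains neither brackets nor main letters of other groups.
Among the terms of $\Phi$, only those with both letters in the chain can change. None of them decreases and at least one increases.
This contradicts the choice of $p^*$. Hence, each window contains its chain as a subsequence, and $v$ contains $\omega$.
\end{proof}

\section{\label{sec-random}Random labelings}

\emph{A labeling} is a bijection $\pi$ from the set of main letters to $[n]$. We choose it uniformly at random.
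We use the Azuma--Hoeffding inequality in the following form, see~\cite{mcdiarmid}.
If $\Delta_1,\dots,\Delta_y$ take values in $[0,H]$ and the conditional mean of each $\Delta_j$ given the past is at least $\mu$, then
\begin{equation}
\label{eq-azuma}
P\Bigl(\sum\Delta_j<y(\mu-\eta)\Bigr)\leqslant\exp(-2y\eta^2/H^2),\qquad\eta>0.
\end{equation}
The words $W$ below may contain letters outside $[n]$. In the proofs we continue them indefinitely by a dummy letter.
As before, $b$ is large in terms of $\delta$ and $s$.

\begin{proposition}
\label{prop-many}
For any admissible word $\omega$ and any family of at most $e^{\delta^2b}$ words of length less than $(\frac12-3\delta)n^3$,
there is a labeling $\pi$ such that $\pi(\omega)$ is a subsequence of none of them.
\end{proposition}

\begin{proof}
Fix a word $W$ of the family, a batch, and an integer $0\leqslant x_0\leqslant n^3$.
The batch is a word of $y$ distinct letters, where $2b\leqslant y\leqslant2bs\leqslant\delta n$.
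Define $x_j=x_{j-1}+\Delta_j$, where $\Delta_j$ is the minimum of $n$ and the distance from the position $x_{j-1}$
to the next occurrence in $W$ of the label of the $j$-th letter.
By induction, any embedding of the labeled batch in the positions after $x_0$ ends at $x_y$ or later.

Given the previous labels, the $j$-th label is uniform on a set of at least $(1-\delta)n$ letters.
Different letters have different next occurrences, if they have any. So, the conditional mean of $\Delta_j$ is at least $(1-\delta)n/2$.
By~\eqref{eq-azuma},
\begin{equation*}
x_y-x_0\geqslant(\tfrac12-2\delta)ny
\end{equation*}
except with probability at most $e^{-4\delta^2b}$.
There are at most $e^{\delta^2b}\cdot s^3b\,(n^3+1)$ choices of $W$, the batch and $x_0$. So, some labeling satisfies this inequality for all of them.
Suppose that $\pi(\omega)$ is embedded in $W$. Take as $x_0$ for each batch the last position of the previous one ($0$ for the first batch) and add the inequalities.
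By~\eqref{eq-length} we get $|W|\geqslant(\frac12-2\delta)(1-1/s)n^3\geqslant(\frac12-3\delta)n^3$, a contradiction.
\end{proof}

Against a single word we can also adapt the orderings of the slots. This doubles the bound.

\begin{proposition}
\label{prop-one}
For any word $W$ of length less than $(1-13\delta)n^3$, there are a labeling $\pi$ and an admissible word $\omega$ such that
$\pi(\omega)$ is not a subsequence of $W$.
\end{proposition}

\begin{proof}
Put $H=\lceil sn/\delta\rceil$. For a position $x\geqslant0$ and a set $Q\subset[n]$ of size $u\leqslant s$, let $\nu_Q(y)$ be the number of
positions among $x+1,\dots,x+y$ at which $W$ has a letter of $Q$.
Let $\Delta(x,Q)$ be the least $y\geqslant0$ such that $\nu_Q(y)\geqslant M(u)$ or $y=H$.
If $Q$ is the set of labels of a slot, then by Proposition~\ref{prop-ordering} the slot has an admissible ordering such that
\begin{equation}
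\label{eq-advance}
\text{every embedding of it in the positions after $x$ ends at $x+\Delta(x,Q)$ or later.}
\end{equation}
Indeed, if $\Delta=\Delta(x,Q)>0$, then $\nu_Q(\Delta-1)<M(u)$, and if $\Delta=0$, then any admissible ordering will do.

\emph{Step 1: one slot.}
Let $Q$ be a uniformly random $u$-element subset of a set $\Omega\subset[n]$ with $|\Omega|-u\geqslant(1-\delta)n$. We claim that
\begin{equation}
\label{eq-mean}
\E\,\Delta\geqslant(u-5\delta s)n.
\end{equation}
We may assume that $u>5\delta s$, so that $M=M(u)>0$. Put $\beta=P(\nu_Q(H)<M)$. Then
\begin{equation*}
\E\,\Delta=\sum_{y=1}^HP(\nu_Q(y-1)<M)\geqslant\beta H,
\end{equation*}
which proves~\eqref{eq-mean} if $\beta\geqslant\delta$. Let $\beta<\delta$.
Add to $Q$ one more random element of $\Omega$ and denote the new set by $Q^+$.
Count the numbers $y\in[H]$ such that the letter at the position $x+y$ lies in $Q^+$ and $\nu_{Q^+}(y-1)<M$.
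If $\nu_Q(H)\geqslant M$, then there are at least $M$ of them. So, the mean count is at least $(1-\delta)M$.

On the other hand, a letter $l\in\Omega$ lies in $Q^+$ with probability $(u+1)/|\Omega|$.
Given this, the set $Q^+\setminus\{l\}$ is distributed as $Q$ conditioned on the event $l\notin Q$, whose probability is $(|\Omega|-u)/|\Omega|$.
Since $\nu_{Q^+\setminus\{l\}}\leqslant\nu_{Q^+}$, the number $y$ is counted with probability at most
\begin{equation*}
\frac{u+1}{|\Omega|-u}\,P(\nu_Q(y-1)<M).
\end{equation*}
Summing over $y$, we obtain
\begin{equation*}
\E\,\Delta\geqslant\frac{(1-\delta)^2Mn}{u+1}\geqslant(1-\delta)^3(u-\delta s-1)n\geqslant(u-5\delta s)n.
\end{equation*}

\emph{Step 2: one batch.}
Fix a batch with parameter $\sigma$ and an integer $0\leqslant x_0\leqslant n^3$.
Let $Q_1,\dots,Q_{2b}$ be the sets of labels of its slots, and let $x_j=x_{j-1}+\Delta(x_{j-1},Q_j)$.
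The slots are disjoint and have at most $\delta n$ letters in total. So,~\eqref{eq-mean} applies to $Q_j$ given the previous sets.
By~\eqref{eq-azuma} with $\eta=\delta sn$ and $H\leqslant2sn/\delta$,
\begin{equation}
\label{eq-batch}
x_{2b}-x_0\geqslant2b(|S_\sigma|-6\delta s)n
\end{equation}
except with probability at most $e^{-\delta^4b}$.
There are at most $s^3b\,(n^3+1)$ choices of the batch and of $x_0$. Fix a labeling that satisfies~\eqref{eq-batch} for all of them.

\emph{Step 3: the whole word.}
Start from $x=0$ and go through all slots. For each of them choose an ordering as in~\eqref{eq-advance} and increase $x$ by $\Delta(x,Q)$.
This defines an admissible word $\omega$. By induction, any embedding of $\pi(\omega)$ ends at the final value of $x$ or later.
If $x$ ever exceeds $n^3$, we are done. Otherwise~\eqref{eq-batch} applies to every batch, and the final value is at least
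\begin{equation*}
\binom s2b\cdot2bn\sum_{\sigma=2}^{2s}(|S_\sigma|-6\delta s)\geqslant(1-1/s)(1-12\delta)n^3>|W|.\qedhere
\end{equation*}
\end{proof}

\section{\label{sec-conclusion}Conclusion}

The upper and lower bounds above combine into the main result.

\begin{theorem}
\label{th-main}
Let $N_m(r)$ be the least length for which $m$ fixed switching orders sweep the attainable set $\A$ of system~$\eqref{eq-system}$ with nonnegative controls.\\
$(1)$ $N_1(r)=(1+o(1))r^3$ as $r\to\infty$. This is attained by the periodic order $12\dots r\,12\dots$.\\
$(2)$ If $m=m(r)\geqslant2$ and $\log m=o(r)$, then $N_m(r)=(\frac12+o(1))r^3$. This is attained by the same periodic order and its reverse.\\
$(3)$ There are absolute constants $c,C>0$ such that for $r\geqslant7$ and $1\leqslant m\leqslant r^{r^2}$
\begin{equation*}
c\,r^3m^{-C/r^2}\leqslant N_m(r)\leqslant4r^3m^{-1/r^2}.
\end{equation*}
The least number of orders of length $r^2$ that sweep $\A$ is $\exp(\Theta(r^2\log r))$.\\
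$(4)$ Statements $(1)$--$(3)$ remain true if the orders are only required to sweep $\partial\A$, or to sweep $\A$ up to a set of measure zero.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop-upper}. In~(3) we take $h=\lfloor m^{1/r^2}\rfloor$, and $h=r$ for the last statement.
The lower bounds in~(3) follow from Proposition~\ref{prop-count}.

For the lower bounds in~(1) and~(2), fix $\delta$ and $s$ as above. Take the largest $b$ such that $n=s^2b$ satisfies $(1+30\sqrt\delta)n\leqslant r$.
Then $n/r\to(1+30\sqrt\delta)^{-1}$, and in case~(2) we have $m\leqslant e^{\delta^2b}$ for large $r$.
By Proposition~\ref{prop-forced}, every admissible word, with every labeling, is a subsequence of one of the given orders.
By Propositions~\ref{prop-one} and~\ref{prop-many}, the longest of these orders has length at least $(1-13\delta)n^3$ in case~(1) and at least $(\frac12-3\delta)n^3$ in case~(2).
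Let $r\to\infty$ and then $\delta\to0$.

The lower bounds use only points of $\partial\A$, and $\partial\A\subset\A$. This proves the first half of~(4).
Next, the sets $\A(W)$ are closed, and by Krener's theorem~\cite{agrachev-sachkov} the attainable set of a bracket generating system
lies in the closure of its interior. So, finitely many orders that miss a point of $\A$ miss a nonempty open subset of $\A$.
\end{proof}

By Proposition~\ref{prop-upper} with $h=3$, the constant $\frac12$ is no longer valid for $m=3^{r^2}$.
We do not know whether it is valid in the whole range $m\geqslant2$, $\log m=o(r^2)$.

\end{document}
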